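# How Many Word Classes Is a Hilbert Space Embedding Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large vocabulary can be reduced by clustering its words into classes, or by embedding them as unit vectors so that distributions become quantum states. We determine the exchange rate between the two. Suppose that a random clustering must retain, as Kullback–Leibler divergence, a fixed fraction of the quantum relative entropy of a $d$-dimensional embedding, for all pairs of distributions whose embedded states have eigenvalues at least $1/\kappa$. For $d\ge9$ and $\kappa\ge 2d$, the number of classes required in the worst case is
$$\exp\Theta\big(d\log(1+\sqrt\kappa/d)\big).$$
For $\kappa\le d^2$, it is optimal to hash each word to $O(\sqrt\kappa)$ random sign bits, and $K$ classes retain a fraction of order $\min\{1,(\log K)^2/\kappa\}$. Without an eigenvalue bound, no finite number of classes retains a positive fraction.

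**Keywords.** Covariance embedding, word clustering, quantum relative entropy, less noisy channels, spherical Radon transform.

## 1. Introduction

Prediction over a large alphabet is usually carried out on a reduced description of its symbols. The traditional reduction in language modeling merges words into $K$ classes (Brown et al., 1992). The modern one represents each word $x$ by a unit vector $\varphi(x)$ in a $d$-dimensional Hilbert space.

Building on Bach (2023), Sreekumar and Weinberger (2026) gave a log-loss formulation of the second reduction. A distribution $P$ is represented by the state $\rho_P=\mathbb E_P|\varphi(X)\rangle\langle\varphi(X)|$, and the regret of predicting $Q$ is the quantum relative entropy $\mathsf D(\rho_P\|\rho_Q)$. Their guarantees for the quantum maximum likelihood predictor single out two parameters of the embedding: the dimension $d$ and the conditioning $\|\rho_P^{-1}\|$.

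Both reductions discard part of the Kullback–Leibler (KL) divergence, and a prediction error is penalized only through the part that survives. This suggests a question: how many classes does a clustering need in order to see the prediction errors that an embedding sees? An orthogonal embedding is itself a clustering into $d$ classes, so one might guess about $d$. The worst-case answer is much larger, and it is governed by the same two parameters.

### 1.1 Contributions

(i) We show that the logarithm of the required number of classes has order $d\log(1+\sqrt\kappa/d)$, where $\kappa$ bounds the conditioning (Theorem 1). The behavior changes at $\kappa=d^2$.

(ii) We prove a dimension-free inequality (Theorem 2). For every $P$ and every $Q$ with $\rho_Q>0$, a hash with $m$ random sign bits retains at least the fraction $(1+4\pi\|\rho_Q^{-1}\|^{1/2}/m)^{-2}$ of $\mathsf D(\rho_P\|\rho_Q)$.

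(iii) We prove a matching converse for arbitrary random clusterings (Theorem 3). This is the main technical part. It rests on estimates for random hyperplane sections of a partition of the sphere whose cells may have measure far below $e^{-d}$.

### 1.2 Related work

The scale $\sqrt d$ is known from communication complexity. The expectation of a bounded observable can be estimated to constant additive error from $O(\sqrt d)$ bits (Raz, 1999), and this is optimal by a reduction from Gavinsky et al. (2007). Gosset and Smolin (2019) explain that reduction and give an efficient protocol based on two independent sketches. Their estimator and its three-term variance bound are the starting point of Theorem 2. Two independent roundings are also used in arXiv:2612.47071, in a comparison of the prediction scores of qubits and bits. Our problem calls for a multiplicative guarantee, valid for arbitrarily close pairs.

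Frenkel and Weiner (2015) showed that $d$ classical symbols and shared randomness simulate one fixed measurement. Exact simulation of all measurements is impossible with a finite message for $d\ge4$ (de Gois et al., 2026; see also Castellano et al., 2026). This does not yield our converse, since a clustering that retains a fraction of the divergence need not reproduce any measurement statistics.

The closest geometric result is due to Klartag and Regev (2011). They showed that a random equator samples a set of measure $a$ to relative error $t<1$, except with probability $C\exp(-cdt/\log(2/a))$. Lemma 1 below is a second-moment variant. Their bound gives no information once $\log(1/a)\gg d$, and Lemmas 2 and 3 reach this range. Lemma 2 draws on the ideas of Gaussian limits for random projections (Diaconis and Freedman, 1984; Eldan and Klartag, 2008) and of entropy-efficient decompositions of measures (Eldan, 2020).

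Our comparison is a quantitative form of the less noisy order (Makur and Polyanskiy, 2018; Hirche et al., 2022; Belzig et al., 2025). The passage from Fisher information to relative entropy follows that literature and Gao and Rouzé (2022). Bhatt et al. (2021) compare quantizers with the unquantized observation. To our knowledge, the comparison with an embedding in relative entropy has not been studied.

## 2. Preliminaries

### 2.1 Notation

Logarithms are natural, and all sets and maps are measurable. We write $\mathbb H_d=\mathbb C^d$, $|\cdot|$ for the norm of a vector, and $\|\cdot\|$, $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Cb$. The density of $N(0,t)$ is $\gamma_t$.

### 2.2 Relative Entropy and Fisher Information

For states $\rho$ and $\sigma>0$, let $\mathsf D(\rho\|\sigma)=\operatorname{Tr}[\rho(\log\rho-\log\sigma)]$. If $\sigma$ has eigenvalues $\lambda_i$, their logarithmic means satisfy
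$$\ell_{ij}:=\frac{\lambda_i-\lambda_j}{\log\lambda_i-\log\lambda_j}\ge\sqrt{\lambda_i\lambda_j},$$
where $\ell_{ij}=\lambda_i$ if $\lambda_i=\lambda_j$. For self-adjoint $\Delta$, written in the eigenbasis of $\sigma$, the Kubo–Mori Fisher information is
$$J_\sigma(\Delta):=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\ell_{ij}}=\int_0^\infty\operatorname{Tr}\big[\Delta(\sigma+\tau I)^{-1}\Delta(\sigma+\tau I)^{-1}\big]d\tau .$$
As a function of a positive definite $\sigma$, it is homogeneous of degree $-1$ and non-increasing in the operator order. Taylor's formula gives
$$\mathsf D(\rho\|\sigma)=\int_0^1(1-s)\,J_{(1-s)\sigma+s\rho}(\rho-\sigma)\,ds. \tag{1}$$
Likewise, for probability vectors, with $0/0=0$ and the value $\infty$ allowed,
$$\mathsf D_{\mathsf{KL}}(p\|q)=\int_0^1(1-s)\sum_k\frac{(p_k-q_k)^2}{(1-s)q_k+sp_k}\,ds\le\sum_k\frac{(p_k-q_k)^2}{q_k}. \tag{2}$$

## 3. Clustering task

Let $\mathcal X$ be a discrete set or a subset of a Euclidean space. An *embedding* is a map $\varphi:\mathcal X\to\mathbb H_d$ with $|\varphi(x)|=1$. It sends $P$ to $\rho_P=\int|\varphi(x)\rangle\langle\varphi(x)|\,dP(x)$.

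A *$K$-clustering* $T$ is a jointly measurable family of maps $T_\omega:\mathcal X\to\{1,\dots,K\}$, indexed by a random seed $\omega$ that is independent of the data. The expected log-loss regret of using $Q$ to predict the class of $X\sim P$ is
$$\mathsf D_T(P\|Q):=\mathbb E_\omega\,\mathsf D_{\mathsf{KL}}\big(P\circ T_\omega^{-1}\,\big\|\,Q\circ T_\omega^{-1}\big).$$
We say that $T$ *retains the fraction $\alpha$* of $\varphi$ at conditioning $\kappa$ if
$$\mathsf D_T(P\|Q)\ge\alpha\,\mathsf D(\rho_P\|\rho_Q)\qquad\text{whenever }\rho_P,\rho_Q\ge I/\kappa. \tag{3}$$
The clustering may depend on $\varphi$ and $\kappa$, but not on the pair $(P,Q)$.

Let $K_\alpha(d,\kappa)$ be the least $K$ such that every embedding into $\mathbb H_d$, of any alphabet, has a $K$-clustering satisfying (3). For given $K$, let $\eta(d,\kappa,K)$ be the supremum of the $\alpha\in[0,1]$ for which this is true.

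## 4. Main Results

**Theorem 1 (Exchange rate).** *For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, for all $d\ge9$ and $\kappa\ge2d$,*
$$c_\alpha\, d\log\Big(1+\frac{\sqrt\kappa}{d}\Big)\le\log K_\alpha(d,\kappa)\le C_\alpha\, d\log\Big(1+\frac{\sqrt\kappa}{d}\Big).$$

A well-conditioned embedding, with $\kappa\asymp d$, can thus be worth $e^{\Theta(\sqrt d)}$ classes. Up to $\kappa=d^2$, the order of $\log K_\alpha$ depends on the conditioning alone. Beyond that point, $K_\alpha$ grows as $(2\kappa/d^2)^{\Theta(d)}$. Theorem 1 follows from the two more precise results below (see Section 5.1).

### 4.1 Clusterings That Match an Embedding

**Theorem 2 (Achievability).** *Let $\varphi$ be an embedding into $\mathbb H_d$. The following hold simultaneously for all $P$ and all $Q$ with $\rho_Q>0$.*

*(i) Let $m\ge2$ be even and let $g_1,\dots,g_m$ be independent standard complex Gaussian vectors. The $2^m$-clustering $T(x)=\big(\operatorname{sign}\operatorname{Re}\langle g_i,\varphi(x)\rangle\big)_{i\le m}$ satisfies*
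$$\mathsf D_T(P\|Q)\ge\Big(1+\frac{4\pi}{m}\|\rho_Q^{-1}\|^{1/2}\Big)^{-2}\mathsf D(\rho_P\|\rho_Q).$$

*(ii) For each $v>0$ there is a $K$-clustering with $\log K\le4d\log\big(5+2/\sqrt{dv}\big)$ such that*
$$\mathsf D_T(P\|Q)\ge\big(1+2v\|\rho_Q^{-1}\|^{1/2}\big)^{-2}\mathsf D(\rho_P\|\rho_Q). \tag{4}$$

The clustering in Part (i) is the hyperplane hash of Charikar (2002). Part (ii) uses two dithered lattice quantizers (Ziv, 1985). The proof (see Section 5.2) compares Fisher informations along the segment from $Q$ to $P$.

### 4.2 Limits of Clustering

**Theorem 3 (Converse).** *Let $d\ge9$ and $K\ge2$.*

*(i) If $2d\le\kappa\le d^2$, then $\eta(d,\kappa,K)\le C(\log K)^2/\kappa$.*

*(ii) If $\kappa\ge d^2$, then $\eta(d,\kappa,K)\le CK^{C/d}(d^2/\kappa)^{1/10}$.*

*Both bounds hold already for the identity embedding of the real unit sphere.*

Together with Theorem 2(i), this determines the retained fraction up to absolute constants:
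$$\eta(d,\kappa,K)\asymp\min\Big\{1,\frac{(\log K)^2}{\kappa}\Big\},\qquad 2d\le\kappa\le d^2,\quad K\ge4.$$
Letting $\kappa\to\infty$ in Part (ii) shows that no finite $K$ retains a positive fraction for all pairs.

The proof (see Section 5.3) uses distributions that lie almost entirely on a random hyperplane. The embedding detects the small mass off the hyperplane to first order. We show that a clustering detects it much more weakly.

**Remark 1 (Finite vocabularies).** Round the sphere to a finite $\epsilon$-net. Each embedded state moves by at most $2\epsilon$ in operator norm, and a clustering of the net pulls back to the sphere. For small $\epsilon$, the bounds of Theorem 3 therefore hold for a finite vocabulary, with conditioning $2\kappa$ in (3).

### 4.3 Information About the Context

Let a word $X\sim Q$ have conditional law $P_\Xi$ given a context $\Xi$. Knowing the context lowers the embedded log loss by the Holevo information $\chi=\mathbb E\,\mathsf D(\rho_{P_\Xi}\|\rho_Q)$. For a deterministic clustering $f$, the corresponding gain is the mutual information $I(\Xi;f(X))$.

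**Corollary 1.** *If $\rho_Q\ge I/\kappa$ and $m\ge2$ is even, some $f$ with $2^m$ classes satisfies*
$$I(\Xi;f(X))\ge(1+4\pi\sqrt\kappa/m)^{-2}\chi .$$
*Conversely, for $d\ge9$ there is an example with $\rho_Q=I/d$ and $\chi>0$ in which every $f$ with $2\le K\le e^{d/4}$ classes satisfies $I(\Xi;f(X))\le C\chi(\log K)^2/d$.*

## 5. Proofs

### 5.1 Proof of Theorem 1

For $\kappa\le d^2$, the claimed order is $\sqrt\kappa$, and it follows from Theorems 2(i) and 3(i).

Let $\kappa\ge d^2$. The upper bound is Theorem 2(ii) with $2v\sqrt\kappa=\alpha^{-1/2}-1$. Since $K_\alpha$ is non-decreasing in $\kappa$, the first case gives $\log K_\alpha\ge c_\alpha d$. Theorem 3(ii) gives $\log K_\alpha\ge cd\log(\kappa/d^2)-C_\alpha d$. A suitable convex combination of these two inequalities is the lower bound. ∎

### 5.2 Proof of Theorem 2

Call a clustering a *$v$-rounding* if there is a vector $\hat u$, determined by the seed and the class label, such that for every $x$, with $u=\varphi(x)$,
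$$\mathbb E_\omega\hat u=u,\qquad \Lambda:=\mathbb E_\omega|\hat u\rangle\langle\hat u|\le|u\rangle\langle u|+vI .$$
We first show that a pair $T$ of independent copies of a $v$-rounding satisfies (4).

Put $\kappa=\|\rho_Q^{-1}\|$ and $\Delta=\rho_P-\rho_Q$. For $s\in(0,1)$, set
$$R=(1-s)Q+sP,\qquad \sigma=\rho_R,\qquad \kappa_s=\kappa/(1-s),\qquad J_s=J_\sigma(\Delta).$$
The eigenvalues of $\sigma$ lie in $[1/\kappa_s,1]$. In its eigenbasis define $H_{ij}=\Delta_{ij}/\ell_{ij}$, so that $J_s=\operatorname{Tr}[H\Delta]=\sum\ell_{ij}|H_{ij}|^2$.

The statistic $G=\operatorname{Re}\langle\hat u_1,H\hat u_2\rangle$ is a function of the seed and the label of $T$. It has mean $\mathbb E_\omega G=h(x):=\langle u,Hu\rangle$, and
$$\mathbb E_\omega G^2\le\operatorname{Tr}[\Lambda H\Lambda H]\le h(x)^2+2v\langle u,H^2u\rangle+v^2\|H\|_2^2. \tag{5}$$

We integrate the three terms against $R$. Let $B=\int h\,|u\rangle\langle u|\,dR$. Since $1/\ell_{ij}\le(\lambda_i^{-1}+\lambda_j^{-1})/2$,
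$$J_\sigma(B)\le\operatorname{Tr}[B\sigma^{-1}B]\le\int h^2dR .$$
The last step is the Schur complement inequality for the positive block operator $\int\left(\begin{smallmatrix}1&h\\h&h^2\end{smallmatrix}\right)\otimes|u\rangle\langle u|\,dR$. By Cauchy–Schwarz, $\int h^2dR=\operatorname{Tr}[HB]\le\sqrt{J_sJ_\sigma(B)}$. Hence $\int h^2dR\le J_s$.

Next, $(\lambda_i+\lambda_j)/2\le\sqrt{\kappa_s\lambda_i\lambda_j}\le\sqrt{\kappa_s}\,\ell_{ij}$ gives $\operatorname{Tr}[\sigma H^2]\le\sqrt{\kappa_s}J_s$. Also $\ell_{ij}\ge1/\kappa_s$ gives $\|H\|_2^2\le\kappa_sJ_s$. Thus (5) yields
$$\int\mathbb E_\omega G^2\,dR\le(1+v\sqrt{\kappa_s})^2J_s .$$

Let $I_s=\mathbb E_\omega\sum_A(P(A)-Q(A))^2/R(A)$, where $A$ runs over the classes of $T_\omega$. Cauchy–Schwarz gives
$$J_s^2=\Big(\int\mathbb E_\omega G\,d(P-Q)\Big)^2\le I_s\int\mathbb E_\omega G^2\,dR ,$$
and so $I_s\ge(1+v\sqrt{\kappa_s})^{-2}J_s$.

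By homogeneity, $(1-s)J_s=J_{\rho_Q+s\rho_P/(1-s)}(\Delta)$, which is non-increasing in $s$. So is $(1+v\sqrt{\kappa_s})^{-2}$. From (1), (2), Chebyshev's integral inequality and Jensen's inequality,
$$\mathsf D_T(P\|Q)=\int_0^1(1-s)I_s\,ds\ge\mathsf D(\rho_P\|\rho_Q)\int_0^1\frac{ds}{(1+v\sqrt{\kappa_s})^{2}}\ge\frac{\mathsf D(\rho_P\|\rho_Q)}{(1+2v\sqrt\kappa)^2}.$$

For Part (i), let $b_i$ be the $i$th sign. Then $\mathbb E[b_ig_i]=u/\sqrt\pi$ and $\mathbb E|g_i\rangle\langle g_i|=I$. Averaging $\sqrt\pi\,b_ig_i$ over $m/2$ indices gives a $(2\pi/m)$-rounding.

For Part (ii), tile $\mathbb C^d=\mathbb R^{2d}$ by a uniformly shifted grid of cubes of side $\delta=\sqrt{6v}$. Let $\hat u$ be the center of the cube containing $u$. The error is uniform on $[-\delta/2,\delta/2]^{2d}$, so this is a $v$-rounding. The cubes meeting the unit sphere lie in a ball of radius $1+\delta\sqrt{2d}$. Their number is therefore at most
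$$\frac{\pi^d}{d!}\big(\delta^{-1}+\sqrt{2d}\big)^{2d}\le\big(5+2/\sqrt{dv}\big)^{2d}.$$
Taking two copies squares this count. ∎

### 5.3 Proof of Theorem 3

Let $S$ be the unit sphere of $\mathbb R^d$, let $\mu$ be its uniform law, and write $\mu_A=\mu(\cdot\,|A)$. Let $W\sim N(0,I_d)$. Under $\mu$, the variable $\langle w,u\rangle$ has density
$$f_w(z)=\frac{b_d}{|w|}\Big(1-\frac{z^2}{|w|^2}\Big)_+^{(d-3)/2},\qquad b_d\asymp\sqrt d.$$
Let $N_w$ be the uniform law on the equator $S\cap w^\perp$, and define
$$Z_t(A,w)=\int_A\gamma_t(\langle w,u\rangle)\,d\mu(u)\quad(t>0),\qquad Z_0(A,w)=f_w(0)N_w(A).$$
We abbreviate $Z_t(A)=Z_t(A,W)$ and $F_A=N_W(A)/\mu(A)$. Note that $\mathbb EF_A=1$ and $\mathbb EZ_t(A)\le\mu(A)$.

Throughout, $\mathcal A$ is a partition of $S$ into at most $K$ cells. Cells of measure zero contribute nothing almost surely and are ignored. We need three lemmas, proved in Sections 5.5–5.7.

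**Lemma 1 (Variance of sections).** *If $2\le K\le e^{d/4}$, then*
$$\sum_{A\in\mathcal A}\mu(A)\,\mathbb E(F_A-1)^2\le C(\log K)^2/d^2 .$$

**Lemma 2 (Gaussian lower bound on sections).** *There is an absolute constant $d_0$ with the following property. Suppose that $d\ge d_0$ and*
$$L:=\frac{\log K+3d^{2/5}}{d}\le\frac{\log d}{300},\qquad r:=e^{-3L}.$$
*Then there is a finite family $\mathcal B$ of disjoint sets, each contained in a cell of $\mathcal A$, that covers all of $S$ but measure $d^{-10}$. Each $B\in\mathcal B$ has a unit vector $\mathbf e$ such that, with $a_u=\langle u,\mathbf e\rangle$ and $Y=\langle W,\mathbf e\rangle$, we have $1-a_u^2\ge r^2$ on $B$ and*
$$\mathbb P\Big(Z_0(B)<\frac12\int_B\gamma_{1-a_u^2}(a_uY)\,d\mu(u)\Big)\le d^{-10}. \tag{6}$$

**Lemma 3 (Thin slabs).** *For $d\ge9$ and $0<t\le1$,*
$$\mathbb E\sum_{A\in\mathcal A}\big(Z_t(A)-3Z_0(A)\big)_+\le CK^{4/d}\,t^{3/2}.$$

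**The hard pairs.** Take $\mathcal X=S$ and $\varphi(u)=u$. Let $\mathcal G=\{w:d/2\le|w|^2\le2d\}$, so that $\mathbb P(W\in\mathcal G)\ge c$. For $w\in\mathcal G$, let $M_w$ be a law on $S$ that is invariant under the orthogonal maps fixing $w$. Put
$$s_w=|w|^{-2}\int\langle w,u\rangle^2dM_w(u),\qquad\theta_w=1/(\kappa s_w),$$
and suppose that $\theta_w\le1/2$. Define
$$Q_w=(1-\theta_w)N_w+\theta_wM_w,\qquad P_w=(1-2\theta_w)N_w+2\theta_wM_w .$$
The two embedded states have eigenvalues $1/\kappa$ and $2/\kappa$, respectively, along $w$. Both are scalar on $w^\perp$. Since $\kappa\ge2d$, both are at least $I/\kappa$. Their relative entropy is a binary KL divergence, and it is at least $(2\log2-1)/\kappa$.

Apply (3) to these pairs, bound the KL divergence by (2), and average over $W$ and the seed. This gives
$$\eta\le C\kappa\,\sup_{\mathcal A}\ \mathbb E\Big[\mathbf 1_{\{W\in\mathcal G\}}\,\theta_W^2\sum_{A\in\mathcal A}\frac{(M_W(A)-N_W(A))^2}{N_W(A)+\theta_WM_W(A)}\Big]. \tag{7}$$

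**Part (i).** Since $\eta\le1$ and $\kappa\le d^2$, we may assume that $d$ is large and $\log K\le d/100$. Take $M_w=\mu$, so that $\theta_w=\theta=d/\kappa\in[1/d,1/2]$. By (7), it suffices to prove
$$\sum_{A\in\mathcal A}\mu(A)\,\mathbb E\frac{(F_A-1)^2}{F_A+\theta}\le\frac{C(\log K)^2}{d^2}. \tag{8}$$

Lemma 2 applies with $L\le1/50$. Put $\beta=(r^{-2}-1)/2$, so that $\beta\le4L\le1/4$. We have $f_w(0)\le C$ on $\mathcal G$, and $\mathbb P(W\notin\mathcal G)\le d^{-10}$. By (6), there is an absolute $c_1\in(0,1]$ such that each $B\in\mathcal B$ satisfies
$$F_B\ge c_1e^{-\beta Y^2}\qquad\text{with probability at least }1-2d^{-10}.$$

Define $\psi(x)=\big((x+\theta)^{-1}-e/c_1\big)_+$ for $x\ge0$. This function is convex, is at most $d$, and vanishes for $x\ge1$. Hence
$$\frac{(x-1)^2}{x+\theta}\le\frac e{c_1}(x-1)^2+\psi(x).$$
Lemma 1 handles the first term. For the second, the bound $(e^{\beta Y^2}-e)_+\le(\beta Y^2)^4e^{Y^2/4}$ gives $\mathbb E\psi(F_B)\le C\beta^4+2d^{-9}$.

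Each $F_A$ is the $\mu$-weighted average of the values of $F$ on the sets $B\subseteq A$ and on the uncovered remainder of $A$. By convexity,
$$\sum_A\mu(A)\,\mathbb E\psi(F_A)\le CL^4+3d^{-9}\le C\Big(\frac{(\log K)^4}{d^4}+d^{-12/5}\Big).$$
This proves (8).

**Part (ii).** For $0<t\le1$, take $M_w=Z_t(\cdot,w)/Z_t(S,w)$. For $w\in\mathcal G$, we have $f_w\le C$ everywhere and $f_w\ge c$ on $[-1,1]$. Therefore
$$Z_0(S,w)\asymp Z_t(S,w)\asymp1,\qquad s_w\asymp t/d,\qquad\theta_w\asymp\vartheta:=\frac d{\kappa t}.$$
Using $(M-N)^2\le M^2+N^2$ in (7), we obtain
$$\eta\le C\kappa\vartheta^2\Big(1+\sup_{\mathcal A}\sum_{A\in\mathcal A}\mathbb E\,U(A)\Big),\qquad U(A):=\frac{Z_t(A)^2}{Z_0(A)+\vartheta Z_t(A)}. \tag{9}$$
If $\theta_w>1/2$ for some $w\in\mathcal G$, then $\vartheta\ge c$ and (9) holds trivially. We estimate (9) in two ways.

*Case 1: $\kappa\ge d^{10}$ or $d<d_0$.* Since $Z_t\le3Z_0+(Z_t-3Z_0)_+$, we have
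$$U\le3Z_t+(Z_t-3Z_0)_+/\vartheta .$$
Lemma 3 and the choice $t=(d/\kappa)^{2/5}$ give
$$\eta\le C\Big(\frac{d^2}{\kappa t^2}+K^{4/d}d\sqrt t\Big)\le CK^{4/d}\Big(\frac{d^6}{\kappa}\Big)^{1/5}\le CK^{4/d}\Big(\frac{d^2}\kappa\Big)^{1/10}.$$

*Case 2: $d^2\le\kappa\le d^{10}$ and $d\ge d_0$.* If $L>(\log d)/300$, then $K^{240/d}\ge cd^{4/5}$ and the claim is trivial. Otherwise apply Lemma 2 and take $t=r^4/2$.

The function $(x,z)\mapsto z^2/(x+\vartheta z)$ is convex and homogeneous, so $U$ is subadditive over disjoint sets. We may therefore sum over $\mathcal B$ and the remainders in place of $\mathcal A$. Since $U\le Z_t/\vartheta$, the remainders contribute at most $d^{-10}/\vartheta$.

Fix $B\in\mathcal B$. As $\gamma_t\le t^{-1/2}$, the event in (6) contributes at most $\mu(B)d^{-10}t^{-1/2}/\vartheta$ to $\mathbb EU(B)$. Outside this event, Cauchy–Schwarz gives
$$U(B)\le2\int_B\frac{\gamma_t(\langle W,u\rangle)^2}{\gamma_{1-a_u^2}(a_uY)}\,d\mu\le\frac2{\sqrt t}\int_B\frac{\gamma_t(\langle W,u\rangle)}{\gamma_{1-a_u^2}(a_uY)}\,d\mu .$$
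Given $Y$, the last integrand has mean
$$\frac{\gamma_{1-a_u^2+t}(a_uY)}{\gamma_{1-a_u^2}(a_uY)}\le\exp\Big(\frac{tY^2}{2r^4}\Big)=e^{Y^2/4},$$
and $\mathbb Ee^{Y^2/4}=\sqrt2$. Thus $\sum_A\mathbb EU(A)\le Ct^{-1/2}(1+d^{-10}/\vartheta)$. Substituting in (9),
$$\eta\le Ct^{-5/2}\Big(\frac{d^2}\kappa+d^{-9}\Big)\le CK^{30/d}\,\frac{d^2}\kappa .$$
This completes the proof. ∎

### 5.4 Proof of Corollary 1

We have $\mathbb E_\omega I(\Xi;T_\omega(X))=\mathbb E\,\mathsf D_T(P_\Xi\|Q)$. Apply Theorem 2(i) and choose a seed that attains at least this mean.

For the converse, take $\Xi=W$ and $P_\Xi=N_W$ with the identity embedding. Then $Q=\mu$ and $\chi=\log\frac d{d-1}\ge1/d$. By (2), $I(\Xi;f(X))$ is at most the sum in Lemma 1. ∎

### 5.5 Proof of Lemma 1

Write $z=\langle u,u'\rangle$ and $\mathcal E(A)=\iint(1-z^2)^{-1/2}d\mu_A\,d\mu_A$. In the product $Z_0(A)=\mu(A)F_Af_W(0)$, the two random factors are independent. Formula (14) of the Appendix therefore gives $\mathbb EF_A^2=\mathcal E(A)/\mathcal E(S)$.

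By (13), $\mathcal E(A)\le2\mu(A)^{-1/2}$. So the cells with $\mu(A)<e^{-d}$ contribute at most $2Ke^{-d/2}\le C/d^2$ in total.

Now let $\mu(A)\ge e^{-d}$. For $0\le x<1$,
$$1+x/2\le(1-x)^{-1/2}\le1+x/2+x^2(1-x)^{-1/2}.$$
In particular $\mathcal E(S)\ge1+1/(2d)$. Also $\iint z^2d\mu_Ad\mu_A=1/d+\|\rho_{\mu_A}-I/d\|_2^2$, and (13) gives $\iint(1-z^2)^{-1}d\mu_Ad\mu_A\le C$. By Cauchy–Schwarz,
$$\mathbb E(F_A-1)^2\le\tfrac12\|\rho_{\mu_A}-I/d\|_2^2+C\Big(\iint z^8d\mu_Ad\mu_A\Big)^{1/2}. \tag{10}$$

Let $p\ge2$, let $v$ be a unit vector, and let $H$ be symmetric and traceless with $\|H\|_2=1$. The standard Gaussian moment bounds are $\|\langle W,v\rangle\|_{L^p}\le\sqrt p$ and $\|\langle W,HW\rangle\|_{L^p}\le Cp$. Since $|W|$ is independent of $W/|W|$, they imply
$$\|\langle u,v\rangle\|_{L^p(\mu)}\le\sqrt{p/d},\qquad\|\langle u,Hu\rangle\|_{L^p(\mu)}\le Cp/d .$$
With $l=\log(e/\mu(A))$, Hölder's inequality gives $\int|h|\,d\mu_A\le e\|h\|_{L^{2l}(\mu)}$. Apply this to $h=\langle u,Hu\rangle$, taking the supremum over $H$, and to $h=\langle u,v\rangle^8$. It follows that (10) is at most $Cl^2/d^2$.

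Finally, $x\mapsto\log^2(ex)$ is concave on $[1,\infty)$, so $\sum_A\mu(A)\log^2(e/\mu(A))\le\log^2(eK)$. ∎

### 5.6 Proof of Lemma 2

Throughout, $d$ is sufficiently large. Note that $r\ge d^{-1/100}$.

**Step 1: Decomposition.** Put $\lambda=d^{2/5}$ and $\bar u_B=\int u\,d\mu_B$. Given a set $A'$ of positive measure, choose $B\subseteq A'$ to maximize
$$\lambda|\bar u_B|^2+\log\mu(B).$$
A maximizer exists because the range of $B\mapsto(\mu(B),\int_Bu\,d\mu)$ is compact, by Lyapunov's theorem. Comparison with $A'$ gives $\mu(B)\ge e^{-\lambda}\mu(A')$.

Let $B'\subset B$ have relative measure $q\in(0,1)$, and put $\delta=\bar u_{B'}-\bar u_B$. The set $B\setminus B'$ has mean $\bar u_B-\frac q{1-q}\delta$. Comparing $B$ with $B'$ and with $B\setminus B'$ gives
$$\lambda\big(2\langle\bar u_B,\delta\rangle+|\delta|^2\big)\le\log\frac1q,\qquad-\frac{2\lambda q}{1-q}\langle\bar u_B,\delta\rangle\le\log\frac1{1-q}\le\frac q{1-q}.$$
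Hence $q\le e^{1-\lambda|\delta|^2}$.

Choose a unit vector $\mathbf e$ with $\bar u_B\in\mathbb R\mathbf e$. For $v\perp\mathbf e$ with $|v|\le1$, apply the last bound to $B'=\{u\in B:\langle u,v\rangle>d^{-1/10}\}$. If this set has positive measure, then $|\delta|\ge d^{-1/10}$. So its relative measure is at most $e^{1-d^{1/5}}$.

Extract such sets from each cell, one after another, until less than $e^{-\lambda}/K$ of measure remains in that cell. Every extracted set has measure at least $e^{-2\lambda}/K$, so the process terminates.

From each extracted set delete the points with $1-a_u^2<r^2$. By (12), these have measure at most $r^{d-1}\le e^{-2Ld}$, which is at most a fraction $e^{-\lambda}$ of the set. The resulting family $\mathcal B$ misses measure at most $2e^{-\lambda}\le d^{-10}$. Each of its members satisfies
$$\mu(B)\ge e^{-Ld},\qquad\mu_B\big(|\langle u,v\rangle|>d^{-1/10}\big)\le Ce^{-d^{1/5}}\quad\text{for }v\perp\mathbf e,\ |v|\le1. \tag{11}$$

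**Step 2: A moment formula.** Fix $B\in\mathcal B$, $t\in(0,1]$ and $|y|\le d^{1/100}$, and condition on $Y=y$. For $u\in B$, put
$$u^\perp=u-a_u\mathbf e,\qquad s_u^2=|u^\perp|^2+t\in[r^2,2],\qquad\zeta_u=a_uy/s_u .$$
Then $\zeta_u^2\le d^{1/25}$. The conditional mean of $\gamma_t(\langle W,u\rangle)$ is $g(u)=\gamma_1(\zeta_u)/s_u$.

Let $\nu$ be the law on $B$ with density proportional to $g$. Then $d\nu/d\mu_B\le\sup g/\inf g\le e^{d^{1/25}}$, and
$$R_t:=\frac{Z_t(B)}{\int_Bg\,d\mu}=\int\xi_u\,d\nu(u),\qquad\xi_u:=\frac{\gamma_t(\langle W,u\rangle)}{g(u)} .$$

Let $k=600$. For $u_1,\dots,u_k\in B$, let $\Gamma$ be the matrix with zero diagonal and off-diagonal entries $\Gamma_{ij}=\langle u_i^\perp,u_j^\perp\rangle/(s_{u_i}s_{u_j})$. Add independent $N(0,t)$ noises to the variables $\langle W,u_i^\perp\rangle$ and divide by $s_{u_i}$. The resulting Gaussian vector has covariance $I+\Gamma$. Evaluating its marginal densities at $-\zeta$ gives, for $E\subseteq[k]$,
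$$\mathbb E\Big[\prod_{i\in E}\xi_{u_i}\,\Big|\,Y=y\Big]=\Phi_E(\Gamma):=\frac{\exp\big(\frac12\zeta_E^{\mathsf T}[I-(I+\Gamma_E)^{-1}]\zeta_E\big)}{\det(I+\Gamma_E)^{1/2}},$$
where $\Phi_\emptyset=1$. Consequently,
$$\mathbb E\big[(R_t-1)^k\,\big|\,Y=y\big]=\int\Psi(\Gamma)\,d\nu^{\otimes k},\qquad\Psi:=\sum_{E\subseteq[k]}(-1)^{k-|E|}\Phi_E .$$

**Step 3: Nearly orthogonal tuples.** Suppose that $|\langle u_i^\perp,u_j^\perp\rangle|\le d^{-1/10}$ for all $i\ne j$. Then $|\Gamma_{ij}|\le d^{-2/25}$. For complex $z$ with $|z|\le d^{1/25}$, we have $\|z\Gamma\|\le kd^{-1/25}\le1/2$. On this disc $\Phi_E(z\Gamma)$ is holomorphic and has modulus at most $2^{k/2}e^{k^2}$.

View $\Phi_{[k]}$ as a power series in the entries $\Gamma_{ij}$. Setting to zero all entries with an index outside $E$ produces $\Phi_E$. By inclusion–exclusion, $\Psi$ contains only monomials that involve all $k$ indices, and these have degree at least $k/2$. The Schwarz lemma, applied to $z\mapsto\Psi(z\Gamma)$, gives
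$$|\Psi(\Gamma)|\le Cd^{-k/50}=Cd^{-12}.$$

**Step 4: The other tuples.** By (11), these have $\mu_B^{\otimes k}$-measure at most $Ce^{-d^{1/5}}$. Let
$$V=\det\big(\langle u_i^\perp,u_j^\perp\rangle\big)_{i,j\le k}=\prod_{i=1}^k\operatorname{dist}\big(u_i,\operatorname{span}(\mathbf e,u_1,\dots,u_{i-1})\big)^2 .$$
Since $|u_i^\perp|\le1$, every principal minor of this Gram matrix is at least $V$. Hence $\det(I+\Gamma_E)\ge2^{-k}V$, and so $|\Psi|\le Ce^{kd^{1/25}}V^{-1/2}$.

Integrating one variable at a time, (13) and (11) give
$$\int V^{-1}d\mu_B^{\otimes k}\le\big(2(d^ke^{Ld})^{2/(d-k)}\big)^k\le d^k .$$
By Cauchy–Schwarz, these tuples contribute at most
$$Ce^{2kd^{1/25}}d^{k/2}e^{-d^{1/5}/2}\le d^{-12}$$
to the integral against $\nu^{\otimes k}$.

We have shown that $\mathbb E[(R_t-1)^k;\,|Y|\le d^{1/100}]\le Cd^{-12}$, uniformly in $t$. As $t\downarrow0$, Appendix A shows that $R_t$ converges in probability to $Z_0(B)/\int_B\gamma_{1-a_u^2}(a_uY)\,d\mu$. By Fatou's lemma and Markov's inequality, the probability in (6) is at most
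$$Cd^{-12}+\mathbb P(|Y|>d^{1/100})\le d^{-10}.$$
This proves the lemma. ∎

### 5.7 Proof of Lemma 3

**Step 1: An inequality for sequences.** We claim that every stationary sequence $(x_j)_{j\in\mathbb Z}$ of nonnegative integrable random variables satisfies
$$\mathbb E(x_1+x_{-1}-6x_0)_+\le4\,\mathbb E|x_2-3x_1+3x_0-x_{-1}| .$$

Put $D_j=x_{j+1}-2x_j+x_{j-1}$, and call $j$ *bad* if $D_j>4x_j$. Let $i$ and $j\ge i+2$ be bad, and put $D^*=\max\{D_i,D_j\}$.

Suppose that $D_l>D^*/2$ for all $i<l<j$. Then $l\mapsto x_l+\frac{D^*}4(l-i)(j-l)$ is convex on $[i,j]$. Its endpoint values are below $D^*/4$, while its value at $i+1$ is at least $D^*/4$. This is a contradiction. Therefore
$$D_j\le2\sum_{l=i}^{j-1}|D_{l+1}-D_l| .$$

Sum this over consecutive bad indices among $0,2,\dots,2n-2$, and bound the first bad term by $\max_{0\le j<2n}|D_j|$. Taking expectations,
$$n\,\mathbb E[D_0;\,0\text{ is bad}]\le\mathbb E\max_{0\le j<2n}|D_j|+4n\,\mathbb E|D_1-D_0| .$$
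The expected maximum is $o(n)$, since the $D_j$ are identically distributed and integrable. Dividing by $n$ and letting $n\to\infty$ proves the claim.

**Step 2: Rotating the hyperplane.** Let $W'$ be an independent copy of $W$, and put $W_\tau=W\cos\tau+W'\sin\tau$. Set $h=\arctan\sqrt t\le\sqrt t$. The sequence $x_j=Z_0(A,W_{jh})$ is stationary and nonnegative. Gaussian convolution and the $L^2$ limit in Appendix A give
$$\mathbb E[x_{\pm1}\,|\,W]=\int_A\gamma_{\sin^2h}\big(\langle W,u\rangle\cos h\big)\,d\mu=\frac{Z_t(A)}{\cos h}\ge Z_t(A).$$
By Jensen's inequality and Step 1,
$$\mathbb E\big(Z_t(A)-3Z_0(A)\big)_+\le2\,\|x_2-3x_1+3x_0-x_{-1}\|_{L^2}.$$
The square of the last norm is minus the sixth central difference, with step $h$ at $\tau=0$, of the function in (14).

Write $z=\langle u,u'\rangle$ and $b=\sqrt{1-z^2}=\operatorname{dist}(u,\mathbb Ru')$. Then
$$1-z^2\cos^2\tau=(z\sin\tau+\mathrm ib)(z\sin\tau-\mathrm ib).$$
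On the strip $|\operatorname{Im}\tau|\le b/4$, both factors have modulus at least $b/2$. By Cauchy's estimate, the sixth derivative of the integrand in (14) is at most $Cb^{-7}$ in absolute value on the real line. Its sixth difference is therefore at most $Ch^6b^{-7}$ in absolute value.

Since $d\ge9$, (13) gives $\iint b^{-7}d\mu_Ad\mu_A\le8\mu(A)^{-8/d}$. Hence
$$\mathbb E\big(Z_t(A)-3Z_0(A)\big)_+\le Ct^{3/2}\mu(A)^{1-4/d}.$$
The lemma follows from $\sum_A\mu(A)^{1-4/d}\le K^{4/d}$. ∎

## 6. Concluding Remarks

We determined, up to constant factors in the exponent, how many classes are needed to match a Hilbert space embedding in relative entropy. The answer qualifies the advice, drawn from the statistical bounds, to make the smallest eigenvalue as large as possible. Good conditioning also makes the embedding easier to replace by a short hash, and in the worst case this effect is exactly of the size given by Theorem 1.

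The absolute constants in the converse are large, and we have not optimized them. The converse does not cover $d\le8$. The sharp dependence on $\alpha$ as $\alpha\to1$ remains open, as do the exact exponents in Theorem 3(ii).

## Appendix A. Facts About the Sphere

**Distance to a subspace.** Let $E\subset\mathbb R^d$ have dimension $1\le j<d$, and put $a=(d-j)/2$. Under $\mu$, the variable $\operatorname{dist}(u,E)^2$ has law $\mathrm{Beta}(a,j/2)$, which stochastically dominates $\mathrm{Beta}(a,j)$. The distribution function of the latter at $x$ is at most $x^a\prod_{i=1}^{j-1}(1+a/i)$. Thus
$$\mu\{\operatorname{dist}(u,E)\le s\}\le d^{j-1}s^{d-j}. \tag{12}$$
Dividing by $\mu(A)$, truncating the bound at one and integrating gives, for $0<p<d-j$,
$$\int\operatorname{dist}(u,E)^{-p}\,d\mu_A\le\frac{d-j}{d-j-p}\Big(\frac{d^{j-1}}{\mu(A)}\Big)^{p/(d-j)}. \tag{13}$$

**Sections as limits of slabs.** Fix $|w|$ and $t\ge0$. The map $h\mapsto\int h\,dZ_t(\cdot,w)$ is a $\mu$-preserving averaging operator multiplied by $Z_t(S,w)\le b_d/|w|$. Since $\mathbb E|W|^{-2}<\infty$, these maps are uniformly bounded from $L^2(\mu)$ to $L^2$ of the law of $W$. As $t\downarrow0$ they converge on continuous functions, and hence on all of $L^2(\mu)$. In particular, $Z_t(A)\to Z_0(A)$ in $L^2$.

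With $W_\tau$ as in Section 5.7, the bivariate Gaussian density gives
$$\mathbb E\big[\gamma_t(\langle W,u\rangle)\gamma_t(\langle W_\tau,u'\rangle)\big]=\frac1{2\pi}\big((1+t)^2-\langle u,u'\rangle^2\cos^2\tau\big)^{-1/2}.$$
Integrate over $A\times A$ and let $t\downarrow0$, using monotone convergence on the right. This yields
$$\mathbb E\big[Z_0(A,W)Z_0(A,W_\tau)\big]=\frac{\mu(A)^2}{2\pi}\iint\frac{d\mu_A(u)\,d\mu_A(u')}{\sqrt{1-\langle u,u'\rangle^2\cos^2\tau}}. \tag{14}$$
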